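# A short proof of accelerated complexity bounds for composite saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alkousa, Gasnikov, Dvinskikh, Kovalev and Stonyakin extended the accelerated oracle bounds for bilinear saddle-point problems to smooth nonlinear convex-concave couplings. In their setting, each of the two composites is strongly convex and is either smooth or prox-friendly. We give a short, self-contained proof of this theorem. Each smooth summand of an objective receives its own partition of $[0,1]$ and satisfies one inequality along an arbitrary piecewise constant path. Adding these inequalities gives gradient sliding with constraints and inexact gradients, with no inner loop in the sliding method. The resulting bounds hold on closed convex sets and for the full duality gap.

**Keywords:** saddle-point problem, accelerated method, gradient sliding, inexact gradient.

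## 1. Introduction

Nesterov's accelerated method [2] minimizes an $L$-smooth, $\mu$-strongly convex function with about $\sqrt{L/\mu}$ gradient evaluations. For a sum of functions, *gradient sliding* [3, 4] allows each summand to be charged according to its own smoothness constant. Alkousa et al. [1] used this to study the problem

$$\min_{x\in Q_x}\max_{y\in Q_y}\{S(x,y):=r(x)+F(x,y)-h(y)\}\tag{1}$$

with strongly convex $r$ and $h$. Their main result bounds the numbers of calls to the oracles for $r$, $h$, $\nabla_xF$ and $\nabla_yF$ separately, for any smooth convex-concave $F$.

The difficult part of their proof is a sliding lemma with inexact gradients. It places one accelerated method inside another, imports a convergence theorem for the inner method, and tracks the inner errors through the outer one. Other proofs of sliding are also nested. Lan and Ouyang [4] coordinate two accelerated loops. The methods of [5–7] solve proximal subproblems by an auxiliary method. Kovalev and Borodich [8] use a recursion with one level for each summand.

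Here the summands are treated symmetrically and analyzed separately. The proof for one summand is a telescoping sum together with Jensen's inequality, and the proof for two is an addition. The only nesting left in the main theorem is the maximization in $y$ inside the minimization in $x$. Its proof uses no external convergence theorem, no inexact proximal steps and no Demyanov–Danskin theorem.

Several ingredients are known. For one summand, our method is the accelerated scheme of [12, 13], whose interpretation through regret and averaging appears in [14, 15]. Freezing a gradient together with a proximal term, and averaging the intervening points, is Lan's idea [3]. Updates at several rates occur in the primal-dual method of [16]. Inexact gradients are taken from [17], and Lemma 1 is a variant of [1, Lemma 2] (see also [17, 18]). To our knowledge, what is new is Lemma 2 for arbitrary paths and its use with unrelated partitions.

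Section 2 states the problem, and Section 3 states the results. Section 4 formulates three lemmas and derives the main theorem from them. The lemmas are proved in Appendices A1–A3. Appendix A4 treats two supplements of [1] for bilinear couplings and is not needed for the main theorem.

## 2. Problem statement

All norms are Euclidean, and *$L$-smooth* means having an $L$-Lipschitz gradient. Let $Q_x\subseteq\mathbb R^m$ and $Q_y\subseteq\mathbb R^n$ be nonempty, closed and convex. Let $r:Q_x\to\mathbb R$ and $h:Q_y\to\mathbb R$ be lower semicontinuous and strongly convex with constants $\mu_x,\mu_y>0$. The function $F$ is differentiable, convex in $x$ and concave in $y$. On $Q_x\times Q_y$ it satisfies

$$\begin{aligned}
\|\nabla_xF(x,y)-\nabla_xF(x',y')\|&\le L_{xx}\|x-x'\|+L_{xy}\|y-y'\|,\\
\|\nabla_yF(x,y)-\nabla_yF(x,y')\|&\le L_{yy}\|y-y'\|.
\end{aligned}\tag{2}$$

Put

$$\hat S(x,y)=F(x,y)-h(y),\qquad g(x)=\max_{y\in Q_y}\hat S(x,y),\qquad f=r+g.\tag{3}$$

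The maximum is attained at a unique point $y^*(x)$. The function $f$ is $\mu_x$-strongly convex and has a unique minimizer $x_*$ on $Q_x$. We write $y_*=y^*(x_*)$.

A point $\tilde y\in Q_y$ is a *$\gamma$-maximizer at $x$* if $\hat S(x,\tilde y)\ge g(x)-\gamma$. A pair $(\hat x,\hat y)\in Q_x\times Q_y$ is an *$\varepsilon$-solution* of (1) if

$$\max_{y\in Q_y}S(\hat x,y)-\min_{x\in Q_x}S(x,\hat y)\le\varepsilon.\tag{4}$$

This implies $f(\hat x)-f(x_*)\le\varepsilon$. It also implies the criterion of [1], where the two extrema are restricted to balls.

A *prox step* for a function $\psi$ on a set $Q$ is the solution of a problem

$$\min_{x\in Q}\{\psi(x)+\langle c_1,x\rangle+c_2\|x\|^2\},\qquad c_2>0.\tag{5}$$

The function is *prox-friendly* if these steps are available. For $\psi=0$ they are projections onto $Q$. As in [1], projections are not counted as oracle calls.

## 3. Main results

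We first relate the bounds of [1] to later work. For smooth composites without constraints, other separated bounds were obtained in [9], and optimal ones in [10]. The latter improve on the bounds below for $\nabla h$ and $\nabla_yF$. However, they count the two partial gradients of $F$ together, so their bound for $\nabla_xF$ depends on $L_{yy}$. The randomized method of [11] counts partial gradients separately, with linear dependence on $L_{xx}/\mu_x$. Thus these results do not contain the theorem considered here.

Fix $\varepsilon>0$ and $(x^0,y^0)\in Q_x\times Q_y$. The method is given the constants of the problem and a number

$$R\ge\max\left\{\|x^0-x_*\|,\ \|y^0-y_*\|,\ \sqrt{\varepsilon/\mu_x},\ \sqrt{\varepsilon/\mu_y}\right\}.$$

Set

$$\kappa=1+\frac{L_{xx}}{\mu_x}+\frac{L_{xy}^2}{\mu_x\mu_y},\qquad \Lambda=\ln\frac{\kappa(\mu_x+\mu_y)R^2}{\varepsilon}.$$

**Theorem 1.** *Under the assumptions of Section 2, let $r$ be prox-friendly or $L_x$-smooth, and let $h$ be prox-friendly or $L_y$-smooth, where $L_x\ge\mu_x$ and $L_y\ge\mu_y$. A deterministic method finds an $\varepsilon$-solution within all the applicable bounds below simultaneously. The implied constants are absolute.*

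| Oracle | Number of calls |
|---|---|
| $\nabla r$, if $r$ is smooth | $O\big(\sqrt{L_x/\mu_x}\,\Lambda\big)$ |
| $\nabla_xF$; prox steps for $r$, if used | $O\big(\sqrt\kappa\,\Lambda\big)$ |
| $\nabla h$, if $h$ is smooth | $O\big(\sqrt\kappa\sqrt{L_y/\mu_y}\,\Lambda^2\big)$ |
| $\nabla_yF$; prox steps for $h$, if used | $O\big(\sqrt\kappa\sqrt{1+L_{yy}/\mu_y}\,\Lambda^2\big)$ |

*Each composite is accessed either through its gradient alone or through its prox steps alone.*

This contains the main result (i) of [1], namely statements 2)–4) in Section 3 of the arXiv version. The optimality of the first row, up to logarithms and in high dimension, is the classical lower bound [19] for the case $F=0$. It is likewise quoted in [1].

The same lemmas give the supplements (ii) and (iii) of [1]. Let $\lambda_{\max}$, $\lambda_{\min}$ and $\lambda^+_{\min}$ be the largest, smallest and smallest positive eigenvalues of $A^{\mathsf T}A$.

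**Theorem 2.** *In Theorem 1, let $F(x,y)=\langle Ax,y\rangle$ with $A\neq0$, so that $L_{xx}=L_{yy}=0$ and $L_{xy}^2=\lambda_{\max}$. Let $Q_y=\mathbb R^n$, and let $h$ be $L_y$-smooth.*

*(a) Put $\mu=\mu_x+\lambda_{\min}/L_y$. Keeping $\Lambda$ unchanged, one may replace $\kappa$ in the table by $1+\lambda_{\max}/(\mu\mu_y)$, and $L_x/\mu_x$ by $1+L_x/\mu$.*

*(b) Suppose also that $Q_x=\mathbb R^m$, $r$ is $L_x$-smooth and $h$ is prox-friendly. Then an $\varepsilon$-solution can be found with $O(\sqrt{L_x/\mu_x}\,\Lambda)$ evaluations of $\nabla r$ and*

$$\tilde O\left(\sqrt{\frac{L_xL_y\lambda_{\max}}{\mu_x\mu_y\lambda^+_{\min}}}\right)$$

*products with $A$ and $A^{\mathsf T}$ and prox steps for $h$. Here $\tilde O$ hides two factors logarithmic in $1/\varepsilon$, $R+\|y^0\|$ and the constants of the problem.*

## 4. Auxiliary statements and proof of the main result

Following [17], we call $p$ a *$(\delta,L)$-gradient* of a convex function $\varphi:Q\to\mathbb R$ at $w\in Q$ if some affine function $\ell$ with gradient $p$ satisfies

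$$\ell(x)\le\varphi(x)\le\ell(x)+\frac L2\|x-w\|^2+\delta\qquad\text{for all }x\in Q.\tag{6}$$

The gradient of an $L$-smooth convex function is a $(0,L)$-gradient. The first lemma supplies inexact gradients of $g$.

**Lemma 1.** *Put $L_g=L_{xx}+4L_{xy}^2/\mu_y$. Let $\tilde y$ be a $\gamma$-maximizer at $w\in Q_x$, and let $\ell(x)=\hat S(w,\tilde y)+\langle\nabla_xF(w,\tilde y),x-w\rangle$. Then, for all $x\in Q_x$,*

$$\ell(x)\le\hat S(x,\tilde y)\le g(x)\le\ell(x)+\frac{L_g}2\|x-w\|^2+2\gamma,\tag{7}$$

$$\|y^*(x)-y^*(w)\|\le2\sqrt{L_g/\mu_y}\,\|x-w\|.\tag{8}$$

*In particular, $\nabla_xF(w,\tilde y)$ is a $(2\gamma,L_g)$-gradient of $g$ at $w$.*

Next consider a single function $\varphi$ that has $(\delta,L)$-gradients on a convex set $Q$. Fix $c>0$, an integer $N\ge1$ and a point $u_0\in Q$. Partition $[0,1)$ by

$$t_k=k^2/N^2,\qquad I_k=[t_{k-1},t_k),\qquad a_k=t_k-t_{k-1}.\tag{9}$$

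For a step function $z:[0,1)\to Q$ and $k=1,\dots,N$, define

$$u_k=\frac1{a_k}\int_{I_k}z\,dt,\qquad w_k=\frac1{t_k}\left(\int_0^{t_{k-1}}z\,dt+a_ku_{k-1}\right),\qquad \bar z=\int_0^1z\,dt.\tag{10}$$

All these points lie in $Q$. The point $w_k$ predicts the mean of $z$ on $[0,t_k)$ from the values of $z$ before time $t_{k-1}$. Take any $(\delta,L)$-gradient $p_k$ at $w_k$, and form the quadratic model

$$q_t(x)=\langle p_k,x\rangle+\frac c{2a_k}\|x-u_{k-1}\|^2,\qquad t\in I_k.\tag{11}$$

**Lemma 2.** *If $N^2\ge8L/c$, then, for every step function $z$ and every $x\in Q$,*

$$\varphi(\bar z)-\varphi(x)+\frac c4\sum_{k=1}^N\|u_k-u_{k-1}\|^2\le\int_0^1\langle\nabla q_t(z(t)),z(t)-x\rangle\,dt+\frac c2\|u_0-x\|^2+N\delta.\tag{12}$$

The jumps of $z$ need not occur at the nodes $t_k$. Hence one path can serve several summands with different partitions. Consider the problem

$$\min_{x\in Q}\Big\{P(x):=\psi(x)+\sum_{i=1}^s\varphi_i(x)\Big\},\qquad s\in\{1,2\}.\tag{13}$$

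Here $Q$ is closed and convex, $\psi:Q\to\mathbb R$ is convex and lower semicontinuous, and each convex function $\varphi_i$ has $(\delta_i,L_i)$-gradients. We assume that $P$ is $\mu$-strongly convex, with $\mu>0$, and has a minimizer $x_P$.

**Algorithm 1.** Sliding with independent partitions.

1. **Input:** $x^{\rm in}\in Q$. Give each $\varphi_i$ its own copy of (9)–(11), with $c=\mu/4$, $N_i=\lfloor6\sqrt{L_i/\mu}\rfloor+1$ and $u_0^i=x^{\rm in}$.
2. **For** each node $\tau<1$ of the union of the partitions, in increasing order:
   - for each $i$ such that an interval $I_k^i$ begins at $\tau$, request $p_k^i$ at $w_k^i$ and renew the model $q_t^i$;
   - from $\tau$ until the next node, set
$$z(t)=\arg\min_{x\in Q}\Big\{\psi(x)+\sum_iq^i_\tau(x)\Big\}.\tag{14}$$
3. **Output:** $\bar z$.

Each model uses only values of $z$ that have already been computed, and all integrals are finite sums. One run requests $N_i$ gradients of $\varphi_i$ and makes at most $\sum_iN_i$ prox steps for $\psi$.

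**Lemma 3.** *Let $x^0\in Q$, $\|x^0-x_P\|\le D$, $0<\eta\le\mu D^2$ and $\delta_i\le\eta/(8N_i)$. Let $x^{j+1}$ be the output of Algorithm 1 with input $x^j$. Then*

$$P(x^J)-P(x_P)\le\eta\qquad\text{for }J=\lfloor\log_2(\mu D^2/\eta)\rfloor+1.$$

*Moreover, all the points $x^j$, $u_k^i$ and $w_k^i$ lie within $4D\sqrt{N_i}$ of $x_P$.*

The last assertion and (8) serve only to bound the starting distances of the inner problems. On compact sets both can be omitted if diameters are allowed inside the logarithms.

**Proof of Theorem 1.** Put

$$\theta=\frac{\mu_x}{\mu_x+L_g},\qquad\eta=\frac{\theta\varepsilon}2,\qquad N=\left\lfloor6\sqrt{L_g/\mu_x}\right\rfloor+1,\qquad\gamma=\frac\eta{16N}.$$

Then $1/\theta\le4\kappa$ and $N=O(\sqrt\kappa)$.

*The outer problem.* Apply Lemma 3 to $P=f$ with $\mu=\mu_x$ and $D=R$. Take $\varphi_1=g$, with the $(2\gamma,L_g)$-gradients of Lemma 1. In the prox-friendly case take $\psi=r$ and $s=1$. In the smooth case take $\psi=0$ and $\varphi_2=r$.

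After $O(\Lambda)$ runs we obtain $\hat x$ with $f(\hat x)-f(x_*)\le\eta$. This gives the first two rows of the table. Let $\hat y$ be a $\gamma$-maximizer at $\hat x$. In total, $\gamma$-maximizers are needed at $O(\sqrt\kappa\,\Lambda)$ points $w$.

*The inner problem.* For each such $w$, apply Lemma 3 to $P=h-F(w,\cdot)$ on $Q_y$, with $\mu=\mu_y$, starting point $y^0$ and accuracy $\gamma$. Take $\varphi_1=-F(w,\cdot)$, which is $L_{yy}$-smooth, and let $h$ be $\psi$ or $\varphi_2$ as above. By (8), a valid radius for every $w$ is

$$D(w)=R+2\sqrt{L_g/\mu_y}\,\big(\|w-x^0\|+R\big)\ge\|y^0-y^*(w)\|.\tag{15}$$

The outer points satisfy $\|w-x_*\|\le4R\sqrt N$. Therefore $\mu_yD(w)^2/\gamma=O\big(\kappa^3(\mu_x+\mu_y)R^2/\varepsilon\big)$, and each inner problem takes $O(\Lambda)$ runs.

One run uses $O(\sqrt{1+L_{yy}/\mu_y})$ evaluations of $\nabla_yF$. It also uses either equally many prox steps for $h$ or $O(\sqrt{L_y/\mu_y})$ evaluations of $\nabla h$. This gives the last two rows.

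*The duality gap.* For $x\in Q_x$, put $v=(1-\theta)\hat x+\theta x$. Apply (7) at $w=\hat x$, and then the strong convexity of $S(\cdot,\hat y)$:

$$f(x_*)\le f(v)\le S(v,\hat y)+\frac{L_g\theta^2}2\|x-\hat x\|^2+2\gamma\le(1-\theta)S(\hat x,\hat y)+\theta S(x,\hat y)+2\gamma.$$

The quadratic terms cancel because $L_g\theta=\mu_x(1-\theta)$. Since $S(\hat x,\hat y)\le f(\hat x)$, we get

$$f(\hat x)-S(x,\hat y)\le\frac{f(\hat x)-f(x_*)+2\gamma}{\theta}\le\frac{\eta+2\gamma}\theta\le\varepsilon.\tag{16}$$

This holds for all $x\in Q_x$, which proves (4). ∎

## 5. Conclusions

The bounds of [1] follow from one algorithm, applied in $x$ and in $y$. The oracle counts separate because (12) holds for every step function: a summand imposes no condition on what happens between its own nodes. Constraints, a prox-friendly composite and gradient errors are all covered by the same calculation.

## Appendices

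### A1. Proof of Lemma 1

The first two inequalities in (7) follow from convexity in $x$ and the definition of $g$. Put $y=y^*(x)$ and $d=\|y-\tilde y\|$. Strong concavity at the midpoint of $y$ and $\tilde y$ gives

$$\frac{\hat S(w,y)+\hat S(w,\tilde y)}2+\frac{\mu_y}8d^2\le g(w)\le\hat S(w,\tilde y)+\gamma.$$

Thus $\hat S(w,y)\le\hat S(w,\tilde y)+2\gamma-\mu_yd^2/4$. By (2) and Young's inequality,

$$\begin{aligned}
g(x)&\le\hat S(w,y)+\langle\nabla_xF(w,y),x-w\rangle+\frac{L_{xx}}2\|x-w\|^2\\
&\le\ell(x)+2\gamma-\frac{\mu_y}4d^2+L_{xy}d\,\|x-w\|+\frac{L_{xx}}2\|x-w\|^2\\
&\le\ell(x)+2\gamma-\frac{\mu_y}8d^2+\frac{L_g}2\|x-w\|^2.
\end{aligned}$$

This proves (7). For (8), take $\gamma=0$ and $\tilde y=y^*(w)$, and use $\ell(x)\le g(x)$. ∎

### A2. Proof of Lemma 2

Let $v_k$ be the mean of $z$ on $[0,t_k)$, with $v_0=u_0$, and let $d_k=u_k-u_{k-1}$. By (9) and (10),

$$t_kv_k=t_{k-1}v_{k-1}+a_ku_k,\qquad v_k-w_k=\frac{a_k}{t_k}d_k,\qquad\frac{La_k^2}{t_k}=\frac{L(2k-1)^2}{k^2N^2}\le\frac c2.$$

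Let $\ell_k$ be the affine function in (6) corresponding to $p_k$. Use the upper bound in (6) at $v_k$, and then the lower bound at $v_{k-1}$ and $x$:

$$\begin{aligned}
t_k\varphi(v_k)&\le t_{k-1}\ell_k(v_{k-1})+a_k\ell_k(u_k)+\frac c4\|d_k\|^2+\delta\\
&\le t_{k-1}\varphi(v_{k-1})+a_k\varphi(x)+a_k\langle p_k,u_k-x\rangle+\frac c4\|d_k\|^2+\delta.
\end{aligned}$$

For $t\in I_k$, the map $z\mapsto\langle\nabla q_t(z),z-x\rangle$ is a fixed convex quadratic. Jensen's inequality therefore gives

$$\begin{aligned}
\int_{I_k}\langle\nabla q_t(z(t)),z(t)-x\rangle\,dt&\ge a_k\langle p_k,u_k-x\rangle+c\langle d_k,u_k-x\rangle\\
&=a_k\langle p_k,u_k-x\rangle+\frac c2\big(\|d_k\|^2+\|u_k-x\|^2-\|u_{k-1}-x\|^2\big).
\end{aligned}$$

Eliminate $a_k\langle p_k,u_k-x\rangle$ between the last two displays and sum over $k$. Since $t_0=0$, $t_N=\sum_ka_k=1$ and $v_N=\bar z$, we obtain (12). ∎

### A3. Proof of Lemma 3

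Consider the run with input $x^j$. The optimality condition for (14) is

$$\sum_i\langle\nabla q^i_t(z(t)),z(t)-x_P\rangle\le\psi(x_P)-\psi(z(t)).$$

By convexity, the integral of the right-hand side is at most $\psi(x_P)-\psi(\bar z)$. Lemma 2 applies to each summand, because $N_i^2\ge36L_i/\mu\ge8L_i/c$. Put $\Delta_j=\mu\|x^j-x_P\|^2$, and add the inequalities (12) at $x=x_P$:

$$P(x^{j+1})-P(x_P)+\frac\mu{16}\sum_{i,k}\|u^i_k-u^i_{k-1}\|^2\le\frac{\Delta_j+\eta}4.\tag{17}$$

Strong convexity gives $P(x^{j+1})-P(x_P)\ge\Delta_{j+1}/2$, so $\Delta_{j+1}\le(\Delta_j+\eta)/2$. By induction,

$$\Delta_j\le\eta+2^{-j}(\mu D^2-\eta)\le\mu D^2.$$

Now (17) with $j=J-1$ yields $P(x^J)-P(x_P)\le\eta/2+2^{-J-1}\mu D^2\le\eta$.

Finally, $\|x^j-x_P\|\le D$, and (17) gives $\sum_k\|u_k^i-u_{k-1}^i\|^2\le8D^2$. By the Cauchy–Schwarz inequality,

$$\|u_k^i-x_P\|\le D+D\sqrt{8N_i}\le4D\sqrt{N_i}.$$

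The point $w_k^i$ is a convex combination of $u_0^i,\dots,u_{k-1}^i$, so it obeys the same bound. ∎

### A4. Proof of Theorem 2

Since $Q_y=\mathbb R^n$, we have $\nabla h(y^*(w))=Aw$. Substitute $y=y^*(w)+A(x-w)/L_y$ into $g(x)\ge\langle Ax,y\rangle-h(y)$. The smoothness of $h$ gives

$$g(x)\ge g(w)+\langle A^{\mathsf T}y^*(w),x-w\rangle+\frac{\|A(x-w)\|^2}{2L_y}.\tag{18}$$

**(a)** By (18), $f$ is $\mu$-strongly convex. In the proof of Theorem 1, use this $\mu$ in the outer application of Lemma 3 and in the definition of $N$. Keep $\theta$ and $\eta$ unchanged. Since $\mu_x\le\mu\le\kappa\mu_x$, all numbers of runs remain $O(\Lambda)$.

**(b)** By (7) with $\gamma=0$ and (8), $g$ is differentiable and $L_g$-smooth, with $\nabla g(w)=A^{\mathsf T}y^*(w)$. By (15), the maximizer of

$$y\mapsto\hat S(w,y)-\gamma\|y-y^0\|^2/D(w)^2$$

is a $\gamma$-maximizer at $w$. Thus, for any $\gamma>0$, a $(2\gamma,L_g)$-gradient of $g$ costs one prox step for $h$ and one product with each of $A$ and $A^{\mathsf T}$.

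Apply Lemma 3 to $f$ with $\psi=g$, $s=1$, $\varphi_1=r$ and

$$\mu=\mu_x,\qquad D=R,\qquad\eta=\theta\varepsilon/2,\qquad L_1=2L_x,\qquad\delta_1=\eta/(8N_1).$$

There are $O(\sqrt{L_x/\mu_x}\,\Lambda)$ steps. With the exact gradient of $r$, step (14) would minimize

$$\Phi(z)=g(z)+\frac\rho2\|z-b\|^2,\qquad\rho=\frac{\mu_x}{4a_k},\qquad b=u_{k-1}-\frac{\nabla r(w_k)}\rho.$$

It suffices to find $z$ whose residual $e=\nabla\Phi(z)$ satisfies $\|e\|^2\le\mu_x\delta_1$. Indeed, such a $z$ is the exact step for $p_k=\nabla r(w_k)-e$. Moreover,

$$|\langle e,x-w_k\rangle|\le\frac{\delta_1}2+\frac{\mu_x}2\|x-w_k\|^2.$$

Hence $p_k$ is a $(\delta_1,2L_x)$-gradient of $r$, with $\ell(x)=r(w_k)+\langle p_k,x-w_k\rangle-\delta_1/2$ in (6). Since $\Phi$ is $(L_g+\rho)$-smooth, minimizing it to accuracy $\mu_x\delta_1/(2(L_g+\rho))$ gives the required residual.

The minimizer of $\Phi$ lies in $H=b+\operatorname{Im}A^{\mathsf T}$. By (18), $\Phi$ is $(\lambda^+_{\min}/L_y)$-strongly convex on $H$. Apply Lemma 3 on $Q=H$, starting from $b$, with $\psi=\frac\rho2\|\cdot-b\|^2$ and $\varphi_1=g$. The inexact gradients of $g$ lie in $\operatorname{Im}A^{\mathsf T}$, so the unconstrained minimizers in (14) already lie in $H$. No projection onto $H$ is needed. Each run uses

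$$O\left(\sqrt{\frac{L_y\lambda_{\max}}{\mu_y\lambda^+_{\min}}}\right)$$

gradients of $g$.

It remains to bound the number of these runs. The distance from $b$ to the minimizer of $\Phi$ is at most

$$\|\nabla g(b)\|/\rho\le\sqrt{\lambda_{\max}}\,\big(\|y^0\|+D(b)\big)/\rho.$$

Use this as the radius in Lemma 3, enlarging it if the condition on the accuracy requires. We have $\mu_x/4\le\rho\le\mu_xN_1^2/4$, and the outer points $u_{k-1},w_k$ lie within $4R\sqrt{N_1}$ of $x_*$. Since $\nabla r(x_*)=-A^{\mathsf T}y_*$,

$$\|\nabla r(w_k)\|\le\sqrt{\lambda_{\max}}\,(\|y^0\|+R)+4L_xR\sqrt{N_1}.$$

The radius and the reciprocal accuracy are therefore polynomially bounded in $R+\|y^0\|$, $1/\varepsilon$, the positive constants of the problem and their reciprocals. So each outer step takes logarithmically many runs.

Finally, let $\hat y$ be an $(\eta/2)$-maximizer at the output $\hat x$. Then (16) gives (4). ∎
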